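# Sharp Dimension-Free Risk Bounds for $\ell_p$ Dictionary Learning and General Coding Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the estimation error of dictionary learning with $\ell_p$-bounded codes depends on the number $k$ of atoms when the dimension of the data is unrestricted. With $n$ samples, the error is $\min\{1,\sqrt{k^{\alpha(p)}/n}\}$ up to factors $k^{o(1)}$ and $\log^2 n$. Here $\alpha(p)=3-2/p$ for $p<2$, $\alpha(2)=1$, and $\alpha(p)=2$ for $p>2$. The bound of Maurer and Pontil has exponent $4-2/p$. Our lower bound shows that, for every $p>1$ other than $2$, a linear image of the $\ell_p$ ball can decode a Reed–Muller code. For general $k$-dimensional coding schemes of radius $R\le 2^k$, we further show that the worst-case minimax excess risk is $\min\{1,k\sqrt{\log(2R)/n}\}$ up to absolute constants.

## 1 Introduction

Many methods of unsupervised learning represent a data point as a combination of $k$ learned atoms, with coefficients taken from a fixed codebook. Principal component analysis, $k$-means, nonnegative matrix factorization and sparse coding all have this form. Maurer and Pontil [15] analyzed them together as *$k$-dimensional coding schemes*. Their model of sparse coding uses the unit $\ell_p$ ball as the codebook.

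For data in $\mathbb R^d$, parameter counting gives estimation errors of order $\sqrt{dk/n}$ up to logarithms [10, 12, 20]. These bounds say nothing about data in an infinite-dimensional feature space. The dimension-free bound of [15] has order $k(R+\sqrt{\log(nR)})/\sqrt n$, where $R$ bounds the norm of a reconstruction. For $\ell_p$ codes, it requires about $k^{4-2/p}$ samples.

Maurer and Pontil pointed out the gap between their bound and the $\sqrt{k/n}$ lower bound for $k$-means [2]. For $k$-means itself, the lower bound is now known to be right up to logarithms [5, 6, 9, 13]. Those proofs use the fact that the codebook has only $k$ elements. To our knowledge, the optimal order has remained open for general codebooks and for $\ell_p$ codes with $p>1$.

We settle both questions. Our contributions are as follows.

- For $\ell_p$ codes, we prove upper and lower bounds on the estimation error with the same exponent of $k$ (Theorems 2 and 3). The exponent tends to $2$ as $p\to2$, but equals $1$ at $p=2$.
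- The same exponent governs empirical risk minimization (ERM) with arbitrary tie-breaking (Corollary 1). For $1<p<2$, a learner that uses somewhat more atoms needs only a nearly linear number of samples (Theorem 4).
- For general schemes, we replace the factor $R+\sqrt{\log(nR)}$ by $\sqrt{\log(2R)}$ (Theorem 5). No learner can improve on the resulting bound (Proposition 1).

Section 2 gives the setting and the earlier bounds. Section 3 treats $\ell_p$ codes, Section 4 treats general schemes, and Section 5 concludes. Complete proofs follow the references.

## 2 Background

### 2.1 Notation

Let $\mathcal H$ be a separable, infinite-dimensional real Hilbert space. The sample $x_1,\dots,x_n$ is drawn i.i.d. from a distribution $\mathbb P$ on its unit ball, and $\mathbb P_n$ is the empirical distribution. We write $B_p^k$ for the unit $\ell_p$ ball of $\mathbb R^k$ and $q$ for the conjugate exponent of $p$. The $\sigma_i$ are independent uniform signs. Constants $C,c>0$ are absolute unless stated otherwise, and $C_p$ depends only on $p$.

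### 2.2 Coding Schemes

A coding scheme consists of a compact codebook $Y\subset\mathbb R^k$ and a set $\mathcal T$ of linear maps $T:\mathbb R^k\to\mathcal H$, called *dictionaries*. The *atoms* of $T$ are the vectors $t_j=Te_j$. The reconstruction error and the risk are
$$f_T(x)=\min_{y\in Y}\|x-Ty\|^2,\qquad \mathcal W(T,\mathbb P)=\int f_T\,d\mathbb P .$$
Let $\mathcal W^*(\mathbb P)=\inf_{T\in\mathcal T}\mathcal W(T,\mathbb P)$. We study the *estimation error*
$$\mathcal E_n=\sup_{\mathbb P}\ \mathbb E\sup_{T\in\mathcal T}\big|\mathcal W(T,\mathbb P)-\mathcal W(T,\mathbb P_n)\big| .$$
Every minimizer $T_n$ of $\mathcal W(\cdot,\mathbb P_n)$ satisfies $\mathbb E\,\mathcal W(T_n,\mathbb P)-\mathcal W^*(\mathbb P)\le\mathcal E_n$.

A scheme has *radius* $R\ge1$ if every set $TY$ meets the unit ball and lies in the ball of radius $R$. In that case $0\le f_T\le4$ on the unit ball.

In *$\ell_p$ dictionary learning*, $Y=B_p^k$ and $\mathcal T$ consists of all dictionaries whose atoms have norm at most $1$. This scheme has radius $k^{1-1/p}$. We denote its estimation error by $\mathcal E_n(k,p)$.

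### 2.3 The Existing Dimension-Free Bounds

**Theorem 1** ([15], Theorem 2). *For a scheme of radius $R$, with probability at least $1-\delta$, every $T\in\mathcal T$ satisfies*
$$\mathcal W(T,\mathbb P)-\mathcal W(T,\mathbb P_n)\le\frac{k}{\sqrt n}\Big(14R+2\sqrt{\log(16nR^2)}\Big)+4\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*The same bound holds for the opposite difference.*

For $\ell_p$ dictionary learning, the leading term is of order $\sqrt{k^{4-2/p}/n}$.

## 3 Main Results

Define $\alpha(p)$ by the last row of the following table.

| Exponent of $k$ | $1\le p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|
| Theorem 1 | $4-2/p$ | $3$ | $4-2/p$ |
| $\alpha(p)$ | $3-2/p$ | $1$ | $2$ |

### 3.1 A Sharp Upper Bound for $\ell_p$ Codes

**Theorem 2.** *For all $p\in[1,\infty]$ and $k,n\ge1$,*
$$\mathcal E_n(k,p)\le C\sqrt{\frac{k^{\alpha(p)}}{n}}\ \log^2(2kn).$$

*Proof sketch.* For $p<2$, a random projection to about $k^{2-2/p}/\varepsilon^2$ dimensions preserves the distances from the sample to $TY$ within $\varepsilon$. A minimum is $1$-Lipschitz in the supremum norm, so the $k$ projected atoms can be covered separately. For $p=2$, duality reduces $f_T$ to a few quadratic forms of rank at most $k$. The case $p>2$ follows from Theorem 5.

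**Remark 1.** Combining separate covers through the supremum norm is the technique of Foster and Rakhlin [9], applied to kernel $k$-means by Liu, Ding and Wang [13]. Random projections were used to bound the complexity of related classes in [6].

### 3.2 A Matching Lower Bound

For $k\ge3$, put $L_k=\exp\big(C_p\sqrt{\log k\,\log\log k}\big)$, with $C_p$ sufficiently large. For fixed $p$ we have $L_k=k^{o(1)}$.

**Theorem 3.** *For all $p\in[1,\infty]$, $k\ge3$ and $n\ge1$,*
$$\mathcal E_n(k,p)\ge\frac1{L_k}\min\Big\{1,\sqrt{\frac{k^{\alpha(p)}}{n}}\Big\}.$$

*Proof sketch.* Half of the atoms each store a Reed–Muller codeword of length about $k^{\alpha(p)-1}$. A data point names an atom, a position and a sign. The other atoms are chosen so that the optimality conditions of the coding problem evaluate a circuit that recovers the named bit. The point lies in $TB_p^k$ if its sign is correct. Otherwise it is typically at distance at least $k^{-o(1)}$ from that set.

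**Remark 2.** Briët, Dvir and Gopi [4] related locally decodable codes to slow uniform convergence for smooth functions on the cube. Error-correcting codes also appear in Feldman's lower bounds for ERM in stochastic convex optimization [7], which strengthen those of [17]. In those works the functions can be designed freely. Here the loss is prescribed, and for $1<p<\infty$ the codebook is smooth and strictly convex. The main step is to build a decoder within these constraints (Lemma 2).

**Corollary 1.** *Every empirical minimizer has expected excess risk at most the bound of Theorem 2. Conversely, if $k\ge3$ and $n\le k^{\alpha(p)}/L_k$, there is a distribution with $\mathcal W^*(\mathbb P)=0$ and*
$$\mathbb E\sup\big\{\mathcal W(T,\mathbb P):T\in\mathcal T,\ \mathcal W(T,\mathbb P_n)=0\big\}\ge 1/L_k .$$

### 3.3 Further Results: Beyond ERM

Theorem 3 and Corollary 1 concern uniform estimation and arbitrary empirical minimizers. They do not apply to every learner. For $p\ge2$ we have $B_p^k\supseteq B_2^k$, so principal component analysis already returns a good empirical minimizer. For $1<p<2$, additional atoms give a nearly linear sample size.

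**Theorem 4.** *Let $1<p<2$ and $0<\varepsilon<1$. There is a randomized learner that uses at most $C_pk\varepsilon^{-q}\log(2k/\varepsilon)$ samples and returns $M\le C_pk\varepsilon^{-2q}\log(2k/\varepsilon)$ atoms of norm at most $1$. With codebook $B_p^M$, its expected risk exceeds the optimal $k$-atom risk by at most $\varepsilon$.*

*Proof sketch.* We maintain a measure on candidate atoms by multiplicative weights, at each scale of correlation with the residuals. We then sample atoms from this measure.

The bad minimizers in Corollary 1 can be padded with zero atoms. Thus allowing more atoms does not give ERM the same guarantee. We make no claim about the running time of the learner.

## 4 Risk Analysis of General Coding Schemes

**Theorem 5.** *Every $k$-dimensional coding scheme of radius $R$ satisfies*
$$\mathcal E_n\le Ck\sqrt{\frac{\log(2R)}{n}} .$$

*Proof sketch.* As in [15], we factor $T$ into an isometry and a $k\times k$ matrix. The loss is Lipschitz in the isometry with a constant independent of $R$. We then treat the two factors separately by generic chaining.

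**Proposition 1.** *Let $k\ge6$ and $1\le R\le2^k$. There is a $k$-dimensional scheme of radius $R$ such that, for every $n$ and every learner $\widehat T$ with values in $\mathcal T$,*
$$\sup_{\mathbb P}\Big[\mathbb E\,\mathcal W(\widehat T,\mathbb P)-\mathcal W^*(\mathbb P)\Big]\ge c\min\Big\{1,k\sqrt{\frac{\log(2R)}n}\Big\}.$$

*Proof sketch.* We embed binary classification on about $k^2\log(2R)$ points.

Hence the factor $k$ in Theorem 1 is necessary for general codebooks, although it is not necessary for $k$-means.

## 5 Conclusion

We have found the optimal risk bound for general coding schemes and the optimal exponent of the estimation error for every $\ell_p$ codebook. Two questions remain. (1) Can $L_k$ be replaced by a power of $\log k$? (2) For $1<p<2$, can a learner with exactly $k$ atoms achieve the sample size of Theorem 4?

## References

[1] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

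[2] P. Bartlett, T. Linder and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.

[3] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[4] J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.

[5] V. Cohen-Addad, S. Lattanzi and C. Schwiegelshohn. Almost optimal PAC learning for $k$-means. *STOC*, 2025.

[6] C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.*, 2016.

[7] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[8] S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.

[9] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv, 2019.

[10] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber and M. Seibert. Sample complexity of dictionary learning and other matrix factorizations. arXiv:1312.3790.

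[11] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[12] T. Liu, D. Tao and D. Xu. Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. arXiv:1601.00238.

[13] Y. Liu, L. Ding and W. Wang. Nearly optimal clustering risk bounds for kernel $k$-means. arXiv, 2020.

[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[15] A. Maurer and M. Pontil. $K$-dimensional coding schemes in Hilbert spaces. *IEEE Trans. Inf. Theory*, 2010. arXiv:1002.0832.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[18] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

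[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[20] D. Vainsencher, S. Mannor and A. Bruckstein. The sample complexity of dictionary learning. *JMLR*, 2011.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## 6 Proofs

### 6.1 Standard Tools

Let $\mathcal R_n$ be the supremum, over samples in the unit ball, of $\frac1n\mathbb E\sup_T\sum_i\sigma_if_T(x_i)$. Symmetrization, followed by centering at one fixed dictionary, gives
$$\mathcal E_n\le4\mathcal R_n+8/\sqrt n. \tag{1}$$
We also use the following published results.

**(F1) Dudley's bound** [18]. If $A\subset[0,1]^n$ has supremum-norm covering numbers $N(\varepsilon)$, then for $0<\gamma\le1$,
$$\frac1n\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i\le4\gamma+\frac{12}{\sqrt n}\int_\gamma^1\sqrt{\log N(\varepsilon)}\,d\varepsilon .$$

**(F2) Matrix deviation** [21, Theorem 9.1.1]. Let $\Pi$ have $d$ rows and independent $N(0,1/d)$ entries, and let $g$ be a standard Gaussian vector. For every bounded set $A$,
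$$\mathbb E\sup_{v\in A}\big|\|\Pi v\|-\|v\|\big|\le Cd^{-1/2}\,\mathbb E\sup_{v\in A}|\langle g,v\rangle| .$$

**(F3) Vector contraction** [14]. If $F$ is $L$-Lipschitz for the Euclidean norm, then for any class of vector-valued functions $u$,
$$\mathbb E\sup_u\sum_i\sigma_iF(u(x_i))\le\sqrt2L\,\mathbb E\sup_u\sum_{i,j}\sigma_{ij}u_j(x_i).$$

**(F4) Generic chaining** [19, Chapter 2]. A centered process with subgaussian increments for a pseudometric $d$ has expected supremum at most $C\gamma_2(d)$. For the canonical metric of a centered Gaussian process, $\gamma_2(d)$ is at most $C$ times its expected supremum. Also $\gamma_2(d)\le C\int_0^\infty\sqrt{\log N(d,\varepsilon)}\,d\varepsilon$. Intersecting admissible partitions gives $\gamma_2(d_1+d_2)\le C\gamma_2(d_1)+C\gamma_2(d_2)$.

**(F5) Agnostic classification** [1, Theorem 5.2]. Every learner for binary classification on $D$ points has worst-case expected excess error at least $c\min\{1,\sqrt{D/n}\}$.

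### 6.2 Proof of Theorem 2

**The case $p<2$.** Put $B=k^{1-1/p}$, so that $\|y\|_1\le B$ on $Y=B_p^k$. Fix the sample and $\varepsilon\in(0,1]$. Suppose that $N$ dictionaries have distance vectors $(\operatorname{dist}(x_i,TY))_{i\le n}$ that are pairwise more than $4\varepsilon$ apart in the supremum norm. We work in the finite-dimensional span of their atoms and the sample.

For each of these dictionaries,
$$\mathbb E\sup_{i,\,y\in Y}|\langle g,x_i-Ty\rangle|\le\sqrt{2\log(2n)}+B\sqrt{2\log(2k)} .$$
Take $d=\lceil CB^2\log(2kn)/\varepsilon^2\rceil$ in (F2). By Markov's inequality, each of the following holds with probability at least $3/4$:

- $\Pi$ changes every norm $\|x_i-Ty\|$ by at most $\varepsilon$;
- $\sum_j\|\Pi t_j\|^2\le4k$.

Hence some fixed $\Pi$ has both properties for at least $N/2$ of the dictionaries. Their projected distance vectors are pairwise more than $2\varepsilon$ apart.

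Since a minimum is $1$-Lipschitz in the supremum norm,
$$\big|\operatorname{dist}(\Pi x_i,\Pi TY)-\operatorname{dist}(\Pi x_i,\Pi T'Y)\big|\le B\max_j\|\Pi t_j-\Pi t_j'\| .$$
Round each projected atom to an $(\varepsilon/B)$-net of the ball of radius $2\sqrt k$ in $\mathbb R^d$. No two of the retained dictionaries have the same rounding, so
$$N\le2\,(5B\sqrt k/\varepsilon)^{dk}.$$

A maximal packing is a cover, and squaring is $2$-Lipschitz on $[0,1]$. The loss vectors therefore satisfy
$$\log N(\varepsilon)\le CkB^2\varepsilon^{-2}\log^2(2kn)\qquad(n^{-1/2}\le\varepsilon\le1).$$
Apply (F1) with $\gamma=n^{-1/2}$, then (1), and note that $kB^2=k^{3-2/p}$.

**The case $p=2$.** Lagrangian duality gives
$$f_T(x)=\sup_{\lambda>0}\big[\|x\|^2-\langle x,M_\lambda x\rangle-\lambda\big],\qquad M_\lambda=TT^*(\lambda+TT^*)^{-1}.$$
Let $J=\lceil\log_2(2n)\rceil$. The quantity $\|x\|^2-\langle x,M_\lambda x\rangle$ lies in $[0,1]$ and is nondecreasing in $\lambda$. Restricting $\lambda$ to $[2^{-J},1]$ thus changes the supremum by at most $2^{-J}$.

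Put $\lambda_j=2^{-j}$ for $0\le j<J$. For $\lambda\in[\lambda_j/2,\lambda_j]$,
$$M_\lambda=\sum_{r\ge0}(1-\lambda/\lambda_j)^rA_{jr},\qquad A_{jr}=\lambda_j^r\,TT^*(\lambda_j+TT^*)^{-r-1}.$$
The coefficients are at most $2^{-r}$. Each $A_{jr}$ has rank at most $k$ and operator norm at most $1$. Dropping the terms with $r\ge J$ costs at most $2^{1-J}$.

Up to an error $3\cdot2^{-J}$, the function $f_T(x)-\|x\|^2$ is therefore a fixed $\sqrt2$-Lipschitz function of the vector $(2^{-r/2}\langle x,A_{jr}x\rangle)_{j,r<J}$. Moreover,
$$\mathbb E\sup_T\sum_i\sigma_i\langle x_i,A_{jr}x_i\rangle\le\sqrt k\;\mathbb E\Big\|\sum_i\sigma_i\,x_i\otimes x_i\Big\|_{\rm HS}\le\sqrt{kn}.$$
By (F3), $\mathcal R_n\le7J\sqrt{k/n}+3\cdot2^{-J}$, and (1) applies.

**The case $p>2$.** Apply Theorem 5, proved independently in Section 6.6, with $R=k$. ∎

### 6.3 Two Lemmas for the Lower Bound

Say that a scheme *stores $D$ bits with margin $\Delta$* if there are points $x_{i,s}$ in the unit ball, for $i\le D$ and $s=\pm1$, and possibly random dictionaries $T_\theta$, for $\theta\in\{\pm1\}^D$, such that:

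- $f_{T_\theta}(x_{i,\theta_i})=0$ for all $\theta$ and $i$;
- $\mathbb E f_{T_\theta}(x_{i,-\theta_i})\ge\Delta$ for every $i$ when $\theta$ is uniform.

**Lemma 1.** *Such a scheme satisfies $\mathcal E_n\ge\frac\Delta4\min\{1,\sqrt{D/n}\}$. If $n\le D/2$, there is a distribution with $\mathcal W^*=0$ for which the expected supremum in Corollary 1 is at least $\Delta/2$.*

*Proof.* Draw the pairs $(i,s)$ uniformly, and let $S_i$ be the sum of the signs observed with index $i$. Reversing all signs gives an empirical distribution $\mathbb P_n'$ with the same law as $\mathbb P_n$.

Put $\theta_i=\operatorname{sign}S_i$, breaking ties at random. By symmetry, $\theta$ is uniform and independent of $(|S_i|)_i$. Hence
$$2\mathcal E_n\ge\mathbb E\big[\mathcal W(T_\theta,\mathbb P_n')-\mathcal W(T_\theta,\mathbb P_n)\big]=\frac1n\sum_i\mathbb E\big[|S_i|\,f_{T_\theta}(x_{i,-\theta_i})\big]\ge\frac{D\Delta}n\,\mathbb E|S_1| .$$
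With $u=n/D$ we have $\mathbb ES_1^2=u$ and $\mathbb ES_1^4\le u+3u^2$. Hölder's inequality gives $\mathbb E|S_1|\ge u/\sqrt{1+3u}\ge\frac12\min\{u,\sqrt u\}$. This proves the first claim.

For the second claim, take $\theta^*$ uniform and let $\mathbb P$ be the law of $x_{i,\theta_i^*}$ for a uniform index $i$. Then $\mathcal W^*(\mathbb P)=0$. Let $\theta$ agree with $\theta^*$ exactly on the sampled indices, so that $T_\theta$ has empirical risk zero. Given those indices, $\theta$ is uniform, and at least half of all indices are unsampled. The expected risk of $T_\theta$ is thus at least $\Delta/2$. The same holds for some fixed $\theta^*$. ∎

**From here to the end of Section 6.4, constants may depend on $p$.** Assume $1\le q<\infty$ and $q\ne2$. Let $\psi(t)=\operatorname{sign}(t)|t|^{q-1}$, with $\psi(0)=0$. For vectors $b_1,\dots,b_J\in\mathbb R^V$, define
$$\Phi(v)=\sum_j|\langle b_j,v\rangle|^q,\qquad F(v)=\sum_j\psi(\langle b_j,v\rangle)\,b_j .$$
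Multiplying a group of the vectors by $\omega^{1/q}$ multiplies its contributions to $\Phi$ and $F$ by $\omega$. We call this giving the group *weight* $\omega$.

Let $Q\ge8$ be a power of two, $G=\mathbb F_Q^m$, and $d=|G|=2^r$. Let $\mathcal L$ be the set of lines through the origin of $G$, each with the origin removed. These sets partition $G\setminus\{0\}$, and $|\mathcal L|\ge d/Q$.

**Lemma 2 (Decoder).** *There is a constant $C_0\ge1$ such that the following holds whenever $r\le Q$, with $\Lambda=Q^{C_0}$. There exist:*

- *a coordinate set $V$ containing disjoint sets of inputs (indexed by $G$), outputs (indexed by $\mathcal L$) and controls;*
- *vectors $b_1,\dots,b_J\in\mathbb R^V$ that include the basis vector $e_L$ of every output;*
- *numbers $\beta,\Phi_0\ge0$ and vectors $\xi_g$, $g\in G$, supported on the controls.*

*For every $g\in G$ and $c\in\{\pm1\}^G$, there is $v\in\{0,\pm1\}^V$ that equals $c$ on the inputs and satisfies*
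$$v_L=\prod_{z\in L}c(g+z)\ \ (L\in\mathcal L),\qquad\Phi(v)=\Phi_0,\qquad F(v)=\xi_g+\beta c. \tag{2}$$
*Here $c$ is extended by zero outside the inputs. Moreover, $|V|,J,\Phi_0,\|\xi_g\|^2\le\Lambda d$ and $\|b_j\|,\beta\le\Lambda$.*

*Proof.* **The circuit.** Fix an $\mathbb F_2$-basis $z_1,\dots,z_r$ of $G$ and write $g=\sum_lg_lz_l$. Take layers $0,\dots,r$ of coordinates, each indexed by $G$, with values
$$v^0(z)=c(z),\qquad v^l(z)=v^{l-1}(z+g_lz_l).$$
Layer $0$ consists of the inputs, and $v^r(z)=c(g+z)$.

For each $L\in\mathcal L$, take a binary tree of depth at most $\log_2Q$ whose leaves are the coordinates $z\in L$ of layer $r$. Each internal node is a new coordinate carrying the product of its two children. The root is the output $L$.

We call all these coordinates *signals*. Each group of vectors below also has its own control coordinates, whose values depend only on $g$. We say that a group *loads* a signal $i$ by $\ell$ if it contributes $\ell v_i$ to $F(v)_i$. We describe vectors by their linear forms.

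**Products.** For signals with $v_3=v_1v_2$, take a control $u=1$ and the four forms
$$u+sv_1+s'v_2+\vartheta_0ss'v_3,\qquad s,s'=\pm1,$$
where $|\vartheta_0|<1$. In every state their values are $3+\vartheta_0$, $1-\vartheta_0$, $1-\vartheta_0$ and $-1+\vartheta_0$. So the contributions to $\Phi$ and to the control coordinate of $F$ are constant.

The substitution $(s,s')\mapsto(sv_1,s'v_2)$ shows that $v_1$ and $v_2$ are each loaded by $\psi(3+\vartheta_0)+\psi(1-\vartheta_0)$. It also shows that $v_3$ is loaded by
$$\vartheta_0\big[(3+\vartheta_0)^{q-1}-3(1-\vartheta_0)^{q-1}\big].$$
At $\vartheta_0=0$ the bracket equals $3^{q-1}-3$, which is nonzero because $q\ne2$. Choose a small $\vartheta_0$ of the opposite sign. After rescaling, the group loads $v_3$ by $-1$ and each child by at most a constant $\Gamma\ge1$.

Give the group at depth $i$ of a tree the weight $\Gamma^i$. Then each root has load $-1$ and every other internal node has nonpositive total load. Each leaf receives a load of at most $\Gamma_*=\Gamma^{\log_2Q}\le Q^C$.

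**Links.** The translation has $r$ layers, so we cannot afford to lose a constant factor in each. Join coordinate $z$ of layer $l$ to coordinates $z$ and $z+z_l$ of layer $l-1$. The link from $z+g_lz_l$ is *on*, and the other link is *off*.

Consider a link with earlier signal $v_1$ and later signal $v_2$. If it is on, then $v_1=v_2$. The link has two controls. The control $u$ is $1$ if the link is on and $0$ otherwise. The control $u'$ is $0$ if $q>2$ and $1$ if $q<2$.

Let $\vartheta=1-1/Q$ and $0<\eta\le1/4$. Use the four forms
$$u'\pm u\pm\eta(v_1-\vartheta v_2),$$
together with two copies of each of the two forms $u'\pm\eta(v_1+\vartheta v_2)$.

The contributions to $\Phi$ and to the control coordinates of $F$ depend only on whether the link is on:

- If it is on, reversing both signals permutes the values among forms with the same control coefficients.
- If it is off, reversing either signal permutes the eight values. All forms have coefficient $1$ on $u'$, and the contributions to $u$ cancel.

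Define the odd, nondecreasing functions
$$\varphi_u(t)=\eta\sum_{s=\pm1}\big[\psi(u'+su+\eta t)-\psi(u'+su-\eta t)\big].$$
On the two signals, the link contributes
$$\varphi_u(v_1-\vartheta v_2)\,(1,-\vartheta)+\varphi_0(v_1+\vartheta v_2)\,(1,\vartheta)$$
to $F$. Put $A=\varphi_1(1-\vartheta)$ and $B_\pm=\varphi_0(1\pm\vartheta)$, so that $0\le B_-\le B_+$. The loads are as follows.

| State of the link | Load on $v_1$ | Load on $v_2$ |
|---|---|---|
| on | $A+B_+$ | $\vartheta(B_+-A)$ |
| off, with either sign of $v_1v_2$ | $B_++B_-$ | $\vartheta(B_+-B_-)$ |

Comparing $(1\pm t)^{q-1}$ with $1\pm t$ gives
$$A\ge4\eta^2/Q,\quad B_+\le2^{q+1}\eta^q\qquad(q>2),$$
$$A\ge2\eta^q/Q,\quad B_+\le8\eta^2\qquad(q<2).$$
In both cases $B_+/A\le CQ\eta^{|q-2|}$. Taking $\eta=Q^{-C_1}$ for a large constant $C_1$ gives $B_+\le A/Q$ and $A\ge Q^{-C}$.

Between two consecutive layers, each signal belongs to exactly one on link and one off link. These links therefore load each earlier signal by $\ell_+=A+2B_++B_-$. They load each later signal by $-\ell_-$, where $\ell_-=\vartheta(A-2B_++B_-)\ge A/2$. Neither load depends on $g$ or $c$, and
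$$1\le\gamma:=\frac{\ell_+}{\ell_-}\le\frac{1+3/Q}{1-3/Q}\le1+\frac{10}Q .$$

Give the links into layer $l$ the weight $\Gamma_*\gamma^{r-l}/\ell_-$. The total load is then zero on layers $1,\dots,r-1$ and nonpositive on layer $r$. On the inputs it is $\beta=\Gamma_*\gamma^r\le e^{10}\Gamma_*$, since $r\le Q$.

**Balancing.** For each non-input signal $i$ with total load $-\ell<0$, add the vector $\ell^{1/q}e_i$. This cancels the load and adds the constant $\ell$ to $\Phi$. At an output, the added vector is $e_L$. Each layer has $d$ on links and $d$ off links, so $\Phi(v)$ is independent of $g$ and $c$. This proves (2).

There are at most $CQd$ coordinates and vectors. Each vector has at most four nonzero entries, all of size at most $Q^C$. Each control occurs in at most eight vectors. The stated bounds follow for a large enough $C_0$. ∎

### 6.4 Proof of Theorem 3 and Corollary 1

For any $p$, take $2k$ orthonormal points $x_{i,s}$ and let $T_\theta$ have atoms $x_{i,\theta_i}$. This stores $k$ bits with margin $1$. By Lemma 1, it settles $p\in\{1,2\}$ and every bounded range of $k$.

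Now let $p\notin\{1,2\}$ and let $k$ be large. Put $\bar q=\max\{q,2\}$, so that $\alpha(p)=1+2/\bar q$.

**Parameters.** Set
$$Q=2^{\lceil\sqrt{\log k\log\log k}\,\rceil},\qquad\Lambda=Q^{C_0},\qquad\rho=\Lambda^{-5},\qquad Z=4\Lambda^{q+1}\rho^{2-\bar q}.$$
Let $m$ be the largest integer for which $d=Q^m$ satisfies $kd^{-\bar q/2}\ge Z$. Then
$$Z\le kd^{-\bar q/2}\le Q^{\bar q/2}Z. \tag{3}$$
For large $k$ we have $m\ge1$, $r\le\log_2k\le Q$ and $Q\ge\max\{8,\bar q+3\}$. Take the decoder of Lemma 2.

**The code.** We use the standard decoding of Reed–Muller codes along lines [8]. A *codeword* is a function $c(z)=(-1)^{\operatorname{Tr}P(z)}$, where $P$ is a polynomial on $G$ of total degree at most $Q-2$ and $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ is the trace. We need three properties.

First, $\sum_{t\in\mathbb F_Q}t^j=0$ for $0\le j\le Q-2$. So $P$ sums to zero on every affine line, and
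$$\prod_{z\in L}c(g+z)=c(g)\qquad(g\in G,\ L\in\mathcal L). \tag{4}$$

Second, choose $S\subset\mathbb F_Q$ with $\lfloor(Q-2)/m\rfloor+1$ elements and put $I=S^m$. Then $|I|\ge d/(2m)^m$. By interpolation, the values of $P$ on $I$ can be prescribed freely. Thus the restriction of a uniform codeword to $I$ is uniform.

Third, the values of $P$ at any $Q-1$ points can be prescribed freely, using products of $Q-2$ affine functions. The coordinates of a uniform codeword are therefore $(Q-1)$-wise independent uniform signs. For independent uniform codewords $c,c'$, the moment of $\langle c,c'\rangle$ of order $2\lceil\bar q/2\rceil$ equals that of a sum of $d$ independent signs. Hence
$$\mathbb E|\langle c,c'\rangle|^{\bar q}\le Cd^{\bar q/2}. \tag{5}$$

Index the stored bits by pairs $(a,g)$ with $a\le\lfloor k/2\rfloor$ and $g\in I$. Given $\theta$, choose the codewords $c_a$ independently and uniformly subject to $c_a(g)=\theta_{a,g}$ on $I$. When $\theta$ is uniform, they are independent uniform codewords.

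**The dictionary.** Identify $\mathbb R^V$ with a subspace of $\mathcal H$, and take orthonormal vectors $e_a$ orthogonal to it. Put
$$h=\frac\rho{\sqrt d},\qquad M=\Big\lfloor\frac k{2J}\Big\rfloor,\qquad\kappa=\Big(\frac{h^{2-q}}M\Big)^{1/q},\qquad\tau=(1-h^2\Phi_0)^{1/q},\qquad\nu=\tau^{q-1}.$$
Since $h^2\Phi_0\le\Lambda\rho^2\le1/2$, both $\tau$ and $\nu$ lie in $[1/2,1]$.

The dictionary $T=T_\theta$ consists of $M$ copies of each *decoder atom* $\kappa b_j$, the *storage atoms*
$$t_a=\tfrac12e_a-\frac{h\beta}\nu\,c_a,$$
and enough zero atoms to reach $k$.

We check the norms. By (3), $k\ge4\Lambda d$, so $M\ge k/(4\Lambda d)$. Using $h\le1$ and (3) again,
$$\kappa^q\le\frac{4\Lambda d\,h^{2-\bar q}}k=\frac{4\Lambda\rho^{2-\bar q}d^{\bar q/2}}k\le\Lambda^{-q}.$$
Thus $\|\kappa b_j\|\le1$. Also $\|t_a\|\le\frac12+2\Lambda\rho\le1$.

Let $o=\sum_{L\in\mathcal L}e_L$. The data points are
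$$x_{a,g,s}=\tfrac\nu2e_a+h\xi_g-sh\,o .$$
They do not depend on $\theta$, and their norms are at most $\frac12+\rho\sqrt\Lambda+\rho\le1$.

**The correct sign is reconstructed exactly.** Fix $(a,g)$ and let $v$ be the state given by Lemma 2 for $(g,c_a)$. By (4), every output of $v$ equals $c_a(g)$. Put
$$w=hv+\Big(2\tau+\frac{2h^2\beta d}\nu\Big)e_a .$$
Then $\|w\|^2\le10$ and $\langle t_a,w\rangle=\tau$.

Let $\mathcal A$ consist of $t_a$ and all copies of the decoder atoms. We have
$$\sum_{t\in\mathcal A}|\langle t,w\rangle|^q=M\kappa^qh^q\Phi_0+\tau^q=1. \tag{6}$$
Give each $t\in\mathcal A$ the coefficient $y_t=\psi(\langle t,w\rangle)$, and give all other atoms the coefficient zero. Then $y\in B_p^k$. For finite $p$ this follows from (6), and for $p=\infty$ from $|\psi|\le1$.

By (2) and (6),
$$Ty=hF(v)+\nu t_a=\tfrac\nu2e_a+h\xi_g,\qquad\langle Ty,w\rangle=1 .$$
The copies of the atoms $\kappa e_L$ contribute exactly $hc_a(g)\,o$ to $Ty$. Setting their coefficients to zero keeps $y$ in $B_p^k$ and reconstructs $x_{a,g,c_a(g)}$.

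**The wrong sign is separated.** The point $x=x_{a,g,-c_a(g)}$ equals $Ty+hc_a(g)\,o$. Hence
$$\langle x,w\rangle=1+h^2|\mathcal L|\ge1+\rho^2/Q. \tag{7}$$

It remains to control the other storage atoms. For $a'\ne a$, let
$$\zeta_{a'}=\langle t_{a'},w\rangle=-\frac{h^2\beta}\nu\langle c_{a'},c_a\rangle,\qquad X=\sum_{a'\ne a}|\zeta_{a'}|^{\bar q}.$$
For uniform $\theta$, inequalities (5) and (3) give
$$\mathbb EX\le Ckd^{-\bar q/2}(\Lambda\rho^2)^{\bar q}\le C\Lambda^{3\bar q}\rho^{2+\bar q}\le C\Lambda^{-4}\rho^2 .$$
So for large $k$, the event $X\le\rho^2/(2Q)$ has probability at least $1/2$. On this event, define $w'$ as follows.

- If $q>2$, put $w'=w$. By (6), $\|T^*w'\|_q=(1+X)^{1/q}\le1+X$.
- If $q<2$, put $w'=w-2\sum_{a'\ne a}\zeta_{a'}e_{a'}$. This vector is orthogonal to the other storage atoms, so $\|T^*w'\|_q=1$.

In both cases $\langle x,w'\rangle=\langle x,w\rangle$ and $\|w'\|^2\le10+4X\le16$. The support function of $TB_p^k$ is $\|T^*\cdot\|_q$. Therefore (7) gives
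$$\operatorname{dist}(x,TB_p^k)\ge\frac{\langle x,w'\rangle-\|T^*w'\|_q}{\|w'\|}\ge\frac{\rho^2}{8Q}.$$

**Counting.** We have stored $D=\lfloor k/2\rfloor|I|$ bits with margin $\Delta=\rho^4/(128Q^2)\ge Q^{-C}$. By (3), $d\ge k^{2/\bar q}Q^{-C}$. Since $m\le\log k/\log Q$, we also have $(2m)^m\le Q^C$. Hence $D\ge k^{\alpha(p)}Q^{-C}$.

Lemma 1 now proves Theorem 3 and the lower bound in Corollary 1. The upper bound in Corollary 1 follows from Theorem 2. ∎

### 6.5 Proof of Theorem 4

Constants again depend on $p$, and now $q>2$. We use experts indexed by their update times as in [3], multiplicative weights [11], and Maurey's sampling argument [16].

**Measures on atoms.** For a finitely supported measure $\mu$ on the unit ball, let
$$Z_\mu=\Big\{\int y(t)\,t\,d\mu(t):\int|y|^p\,d\mu\le1\Big\}.$$
This compact convex set contains $0$ and has support function $h_\mu(w)=(\int|\langle t,w\rangle|^qd\mu(t))^{1/q}$.

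We choose $\mu_i$ before seeing $x_i$. Let $w_i$ be $x_i$ minus its projection onto $Z_{\mu_i}$. Then $\|w_i\|\le1$ and
$$0\le h_{\mu_i}(w_i)=\langle x_i-w_i,w_i\rangle\le1 .$$
Since $\|x_i-Ty\|^2\ge2\langle x_i-Ty,w_i\rangle-\|w_i\|^2$, every $k$-atom dictionary $T$ satisfies
$$\|w_i\|^2\le f_T(x_i)+2\|T^*w_i\|_q. \tag{8}$$

**Experts.** Fix a scale $\delta\in\{2^{-1},\dots,2^{-J}\}$. An expert is a sequence $s\in\{0,\pm1\}^n$ with at most $4/\delta^2$ nonzero entries. It starts from $u_1=0$, and $u_{i+1}$ is the projection of $u_i+s_i\delta w_i/2$ onto the unit ball. There are at most $(2n+1)^{4/\delta^2}$ experts.

For each $t$ in the unit ball, some expert satisfies $|\langle t-u_i,w_i\rangle|<\delta/2$ in all but $4/\delta^2$ rounds. To see this, update in the direction of the error whenever the inequality fails. Each such update decreases $\|t-u_i\|^2$ by at least $\delta^2/4$.

Start every expert with weight $1$, and double its weight after each round in which $|\langle u_i,w_i\rangle|\ge\delta/2$. Let $\pi_i^\delta$ be the law of $u_i$ under the normalized weights. Let $\gamma_i^\delta$ be the fraction of the weight that doubles in round $i$. The total weight grows by the factor $1+\gamma_i^\delta$. Comparing it with the weight of the expert above gives
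$$\#\{i:|\langle t,w_i\rangle|\ge\delta\}\le2\sum_i\gamma_i^\delta+C\delta^{-2}\log(2n). \tag{9}$$

Take $\mu_i=N\sum_\delta\pi_i^\delta$. Since $h_{\mu_i}(w_i)\le1$, we have $\sum_\delta(\delta/2)^q\gamma_i^\delta\le1/N$. For $|z|\le1$,
$$|z|^q\le2^{-Jq}+\sum_\delta(2\delta)^q\,\mathbf 1\{|z|\ge\delta\}.$$
Combine these facts with (9), use $\sum_\delta\delta^{q-2}\le C$, and sum over the atoms of $T$. This yields
$$\frac1n\sum_i\|T^*w_i\|_q^q\le Ck\Big(2^{-Jq}+\frac1N+\frac{\log(2n)}n\Big).$$
The right side is at most $\varepsilon^q$ for
$$J=\lceil C\log(2k/\varepsilon)\rceil,\qquad N=Ck\varepsilon^{-q},\qquad n=\lceil Ck\varepsilon^{-q}\log(2k/\varepsilon)\rceil .$$
Choose $\mu$ uniformly from $\mu_1,\dots,\mu_n$. Each $x_i$ is independent of $\mu_i$. So (8) and Jensen's inequality give $\mathbb E\operatorname{dist}(x,Z_\mu)^2\le\mathcal W^*(\mathbb P)+2\varepsilon$ for a fresh point $x$.

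**Sampling.** Return $M=\lceil NJ\varepsilon^{-q}\rceil$ independent atoms $\hat t_j$ drawn from $\mu/(NJ)$. For a given $x$, write its projection onto $Z_\mu$ as $z=\int y(t)t\,d\mu$ with $\int|y|^pd\mu\le1$. Put $\hat y_j=NJ\,y(\hat t_j)/M$. Then
$$\mathbb E\sum_j\hat y_j\hat t_j=z,\qquad\mathbb E\|\hat y\|_p^p\le(NJ/M)^{p-1}\le\varepsilon^p .$$
By symmetrization,
$$\mathbb E\Big\|\sum_j\hat y_j\hat t_j-z\Big\|\le2\,\mathbb E\|\hat y\|_2\le2\,\mathbb E\|\hat y\|_p\le2\varepsilon .$$
Also, $\hat y\notin B_p^M$ with probability at most $\varepsilon$. All reconstruction distances are at most $1$, so sampling increases the expected squared distance by at most $6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ∎

### 6.6 Proof of Theorem 5

For each $T\in\mathcal T$, fix a factorization $T=US$, where $U:\mathbb R^k\to\mathcal H$ is an isometry and $S$ is a $k\times k$ matrix. The seminorm $\|S\|_Y=\sup_{y\in Y}\|Sy\|$ is at most $R$. For $\|x\|\le1$,
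$$f_T(x)=\|x\|^2-\|U^*x\|^2+\operatorname{dist}(U^*x,SY)^2 .$$
The set $SY$ meets the unit ball, so its distance from any point of that ball is at most $2$. For $T'=U'S'$, it follows that
$$|f_T(x)-f_{T'}(x)|\le6\|(U-U')^*x\|+4\min\{1,\|S-S'\|_Y\}.$$
Hence $\sum_i\sigma_if_T(x_i)$ has subgaussian increments for $6d_1+4d_2$, where
$$d_1(T,T')^2=\sum_i\|(U-U')^*x_i\|^2,\qquad d_2(T,T')=\sqrt n\,\min\{1,\|S-S'\|_Y\}.$$

The pseudometric $d_1$ is the canonical metric of the Gaussian process $\sum_{i,j}g_{ij}\langle x_i,Ue_j\rangle$. By (F4),
$$\gamma_2(d_1)\le C\sum_{j\le k}\mathbb E\Big\|\sum_ig_{ij}x_i\Big\|\le Ck\sqrt n .$$

For $\varepsilon\le1$, a ball of radius $R$ in a $k^2$-dimensional seminormed space has an $\varepsilon$-cover of size at most $(3R/\varepsilon)^{k^2}$. So
$$\gamma_2(d_2)\le Ck\sqrt n\int_0^1\sqrt{\log(3R/\varepsilon)}\,d\varepsilon\le Ck\sqrt{n\log(2R)} .$$
The theorem follows from (F4) and (1). ∎

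### 6.7 Proof of Proposition 1

Put $m=\lfloor(k-2)/4\rfloor$ and $L=\min\{m,\lfloor\log_2(2R)\rfloor\}$. Under the assumptions, $m^2L\ge ck^2\log(2R)$.

By a volume comparison, the ball of radius $R/4$ in $\mathbb R^m$ contains at least $(2R)^m\ge2^{mL}$ points at mutual distance at least $1/8$. Label $2^{mL}$ of them as $z_\theta$, for $\theta\in\{\pm1\}^{m\times L}$.

We work in the subspace $(\mathbb R^m)^3\oplus\mathbb R\oplus\mathbb R^m\oplus\mathbb R$ of $\mathbb R^k$, and regard $\mathbb R^k$ as a subspace of $\mathcal H$. For $a,j\le m$, $l\le L$ and $s=\pm1$, let
$$x_{a,j,l,s}=\tfrac14(e_a,e_j,e_l,s,0,0).$$
The codebook consists of the vectors
$$x_{a,j,l,s}+\big(0,0,0,0,-z_\theta,\tfrac18\mathbf 1\{\theta_{jl}\ne s\}\big)$$
for all $a,j,l,s$ and $\theta$.

For $\Theta=(\theta^1,\dots,\theta^m)$, let $T_\Theta$ add $4\sum_ay_az_{\theta^a}$ to the fifth block and leave the other blocks unchanged. Here $(y_a)_a$ is the first block. Let $\mathcal T$ consist of these maps. Every reconstruction has squared norm at most $\frac14+\frac{R^2}4+\frac1{64}\le R^2$. Those with $\theta=\theta^a$ lie in the unit ball. So the scheme has radius $R$.

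Consider the distance from $x_{a,j,l,s}$ to a reconstruction.

- A code with different indices $(a,j,l,s)$ gives distance at least $\sqrt2/4$.
- A code with the same indices and $\theta\ne\theta^a$ gives distance at least $1/8$.
- The remaining code gives distance exactly $\frac18\mathbf 1\{\theta^a_{jl}\ne s\}$.

Therefore
$$f_{T_\Theta}(x_{a,j,l,s})=\tfrac1{64}\,\mathbf 1\{\theta^a_{jl}\ne s\}.$$
On distributions supported by these points, learning the scheme is binary classification on $m^2L$ points with the loss divided by $64$. The proposition follows from (F5). ∎
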